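# Speed Limits for Real-Time Learning and Model-Free Control of Scalar Analytic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how fast feedback can regulate the scalar system $y_{k+1}=f(y_k)+u_k$ when $f$ is an unknown bounded real-analytic function, and measurements and arithmetic are exact. No causal controller can guarantee convergence in finite time. The best convergence is doubly exponential, and its order depends on the kind of stability required. If a quadratic Lyapunov function of the output must eventually decrease, the optimal order is the golden ratio. If later errors need only be bounded by a constant times the power $\alpha$ of earlier errors, the optimal order is less than two, and we find its asymptotic form as $\alpha\to0$. With no such requirement the optimal order is two, and the number of bits of accuracy that can be maintained from time $k$ onward is $2^{k-(1+o(1))k/\log_2k}$. The limits hold for every causal controller, almost surely over a random analytic perturbation of any nominal plant. They are attained, from every initial output, by explicit controllers that know no bounds on $f$. Every controller of order two must repeatedly give up nearly all the accuracy it has gained.

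## 1 Introduction

A model-free controller learns the unknown dynamics only at the outputs that the system visits. It can steer to a chosen output only as accurately as it has already learnt the dynamics. This coupling limits the speed of convergence even when there is no noise. The contribution of this work is to compute that limit for scalar analytic systems with known input gain, and to show how much speed is lost by insisting on a decreasing Lyapunov function of the output.

Control based on an ultra-local model is due to Fliess and Join [3]. Sanyal [1] developed a discrete-time version with Hölder-continuous observers and controllers, which was continued in [2, 4]. That framework aims at finite-time convergence, certifies its designs by quadratic Lyapunov functions of the errors, and ranks stability above optimality. Its tracking theorem gives exponential convergence provided that the unknown dynamics is learnt exactly in finite time. This raises two questions: what rate is really available, and what does the Lyapunov requirement cost?

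For finitely many unknown parameters, Hanba [5] showed that a set point can be reached in finite time under reachability and excitation assumptions. For unknown functions, the closest work is that of Xie and Guo [6], who found the largest Lipschitz uncertainty that feedback can stabilize in the plant studied here. Thresholds for stabilizability also appear in [7, 8]; they concern boundedness rather than the rate of convergence. The lower bounds on adaptive performance in [9, 10] are driven by noise. In numerical analysis, Brent, Winograd and Wolfe [11] proved that root finding from function values has order at most two, a value approached by interpolation methods [12]. A root finder chooses its evaluation points exactly. A controller cannot, and that difference produces all the effects found here. To our knowledge, the rates below have not been determined before.

All logarithms are to base two. Put

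$$
\beta_k=\log\frac1{\sup_{i\ge k}|y_i|},\qquad \phi=\frac{1+\sqrt5}2,\qquad \theta(m)=\frac{\log\log m}{(\log m)^2}.
$$

Thus $\beta_k$ counts the bits of accuracy maintained from time $k$ onward. For the noise-free plant $y_{k+1}=f(y_k)+u_k$ with $f$ bounded and real-analytic, we prove matching bounds in three regimes.

| Requirement for all large $j$ and all $k\ge j$ | Best guaranteed growth of $\log\beta_k$ |
|---|---|
| $\lvert y_k\rvert\le C\lvert y_j\rvert$ | $k\log\phi+O(1)$ |
| $\lvert y_k\rvert\le C\lvert y_j\rvert^\alpha$, with $m=\log(2/\alpha)$ large | $k\,\big(1-1/\log m+O(\theta(m))\big)$ |
| none | $k\,\big(1-1/\log k+O(\theta(k))\big)$ |

The mechanism is as follows. An output much closer to zero than all earlier outputs is a point at which $f$ is poorly known, relative to the size of that output. The next move is therefore inaccurate, so a monotone controller has to advance cautiously. A faster controller dwells near a nonzero point where $f$ is known, and doubles its number of accurate bits at each step. It then visits zero, loses its accuracy, and recovers it by using the data gathered while dwelling. The term $k/\log k$ is the unavoidable recovery time.

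Section 2 states the assumptions and the problem. Section 3 proves the speed limits. Section 4 constructs controllers that attain them, and Section 5 concludes with the questions left open.

## 2 Nonlinear system assumptions

Consider the first-order ultra-local model $y_{k+1}-y_k=\mathcal F_k+\mathcal G_ku_k$ with one output. Suppose that $\mathcal G_k\neq0$ is known and that $\mathcal F_k$ is a known term plus an unknown function of $y_k$. Absorbing the known terms into the input gives

$$
y_{k+1}=f(y_k)+u_k,\qquad k=0,1,2,\dots \tag{1}
$$

**Assumption 1.** The unknown function $f$ belongs to the class $\mathcal A$ of bounded real-analytic functions on $\mathbb R$.

**Assumption 2.** The input $u_k$ is a Borel function of $y_0,\dots,y_k$. Memory and computation are unrestricted.

At time $k$ the controller therefore knows $f(y_j)=y_{j+1}-u_j$ for $j<k$. The *order* of a trajectory that tends to zero is $\liminf_k\beta_k^{1/k}$. For $\alpha\in\,]0,1]$, a trajectory has property $(H_\alpha)$ if $y_k\to0$ and there are $C$ and $k_0$ such that

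$$
|y_k|\le C|y_j|^\alpha\quad\text{for all }k\ge j\ge k_0. \tag{2}
$$

The constants may depend on the trajectory. Inequality (2) holds whenever an eventually nonincreasing sequence $V_k$ satisfies $c_1|y_k|^{\kappa/\alpha}\le V_k\le c_2|y_k|^\kappa$ for some $c_1,c_2,\kappa>0$. In particular, a convergent trajectory along which a quadratic function of the output decreases, as in the designs of [1], has property $(H_1)$.

**Problem 1.** Find the fastest growth of $\beta_k$ that one controller can guarantee for all $f\in\mathcal A$ and all $y_0$, with and without the requirement $(H_\alpha)$.

**Remark 1.** The error recursion of [1, Lemma 2] is
$$
s_{k+1}=\frac{|s_k|^\rho-\eta}{|s_k|^\rho+\eta}\,s_k,\qquad \rho\in\,]0,1[,\quad\eta>0.
$$
Contrary to the statement there, it does not in general converge in finite time. If $z_k=|s_k|^\rho/\eta$ starts in $]0,1[$, then $z_{k+1}=z_k\big((1-z_k)/(1+z_k)\big)^\rho$ stays positive and decreases to zero. Hence $1/z_{k+1}-1/z_k\to2\rho$ and $|s_k|\sim(\eta/(2\rho k))^{1/\rho}$. Lemma 1 below shows that no redesign can guarantee finite-time regulation of (1). We use no result of [1].

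## 3 Speed limits for model-free control

### 3.1 A random plant and its basic inequalities

Fix a controller, a nominal plant $f_0\in\mathcal A$, and an initial output $y_0\notin2\pi\mathbb Z$. Throughout this section $f=f_0+g$, where

$$
g(y)=\sum_{n\ge0}2^{-n}(\xi_n\cos ny+\xi_n'\sin ny) \tag{3}
$$

and the coefficients are independent standard Gaussian variables. Almost surely $g\in\mathcal A$. For every $\varepsilon>0$, there is positive probability that $|g|\le\varepsilon$ on the complex strip $|\operatorname{Im}y|\le1/2$. Hence every almost sure statement below holds for some fixed plants arbitrarily close to $f_0$.

Since $g$ is periodic, we measure closeness by

$$
D(x,y)=3-\log\Big|\sin\frac{x-y}2\Big|\in[3,\infty],\qquad \ell_k=D(y_k,0).
$$

Then $\ell_k\ge\log(1/|y_k|)$, and the difference is bounded if $y_k\to0$ through nonzero values. Subadditivity of $|\sin|$ gives

$$
D(x,z)\ge\min\{D(x,y),D(y,z)\}-1. \tag{4}
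$$

The first lemma bounds the accuracy with which the next output can be placed. Gaussian conditioning has been used for impossibility results in adaptive control before, for example in [7].

**Lemma 1.** *Almost surely there is a finite $B\ge3$ such that the numbers*

$$
a_0=B,\qquad a_{k+1}=B+\sum_{j<k}\big(D(y_k,y_j)-1\big) \tag{5}
$$

*are finite and satisfy*

$$
D(y_k,x)\le a_k\quad\text{for all }k\ge0\text{ and }x\in\{0,y_0,\dots,y_{k-1}\}. \tag{6}
$$

*In particular, $y_k\ne0$ for every $k$.*

*Proof.* Write $g(y)=\langle\xi,\Phi(y)\rangle$, where $\Phi(y)=(2^{-n}\cos ny,\,2^{-n}\sin ny)_{n\ge0}$ is square summable. Each $y_j$ is determined by $g(y_0),\dots,g(y_{j-1})$. Conditioning on these linear observations one at a time shows that, given $y_0,\dots,y_k$, the output $y_{k+1}$ is Gaussian with standard deviation

$$
\sigma_k=\operatorname{dist}\big(\Phi(y_k),\operatorname{span}\{\Phi(y_j):j<k\}\big).
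$$

This is the usual formula for adaptively chosen Gaussian observations [13].

Let $\Pi_k=\prod_{j<k}|\sin((y_k-y_j)/2)|$. Choose a complex number $\zeta$ of modulus one so that

$$
\chi(y)=\operatorname{Re}\Big[\zeta\prod_{j<k}\frac{e^{\mathrm iy}-e^{\mathrm iy_j}}2\Big]
$$

satisfies $\chi(y_k)=\Pi_k$. The product is a polynomial of degree $k$ in $e^{\mathrm iy}$, and the moduli of its coefficients sum to at most one. Thus $\chi=\langle v,\Phi(\cdot)\rangle$ with $\|v\|\le2^k$. Since $\chi(y_j)=0$ for $j<k$, we obtain $\sigma_k\ge2^{-k}\Pi_k$.

If $\Pi_k>0$, then $y_{k+1}$ has a conditional density. By induction, the points $0,y_0,y_1,\dots$ are almost surely distinct modulo $2\pi$.

The conditional density of $y_{k+1}$ modulo $2\pi$ is at most $1/(2\pi)+1/(\sqrt{2\pi}\sigma_k)$, because the Gaussian density is unimodal. The set $\{y:|\sin((y-x)/2)|\le t\}$ has length at most $2\pi t$ in each period. For $t=4^{-k}\Pi_k$, its conditional probability is therefore at most $4\cdot2^{-k}$. Sum this over the $k+2$ points $x\in\{0,y_0,\dots,y_k\}$ and apply the Borel–Cantelli lemma. Almost surely, for all large $k$ and all these $x$,

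$$
D(y_{k+1},x)\le3+2k-\log\Pi_k=3+\sum_{j<k}\big(D(y_k,y_j)-1\big).
$$

A sufficiently large $B$ covers the finitely many remaining indices. ∎

The rest of the analysis is deterministic and takes place on the event of Lemma 1. Define

$$
S_k=B+\sum_{j<k}\ell_j,\qquad P_k=B+\sum_{j<k}a_j.
$$

By (5) and (6), we have $B\le a_k$, $\ell_k\le a_k$ and $S_k\le P_k$. Call $k$ a *record* if $\ell_k>\ell_j+1$ for all $j<k$. The index $0$ is a record.

**Lemma 2.** *The following hold for all $k$.*

*(a) $a_k\le P_k$.*

*(b) $a_{k+1}\le(k+1)a_k$.*

*(c) If $\ell_k>\ell_j+1$, then $D(y_k,y_j)-1\le\ell_j$. Consequently $a_{k+1}\le S_k$ whenever $k$ is a record.*

*Proof.* For $t>0$, let $X_t=\{j<k:D(y_k,y_j)-1>t\}$. Suppose that $X_t$ is nonempty, with least element $i$. Then $a_k>t$ by (6). Every other $j\in X_t$ satisfies $a_j\ge D(y_j,y_i)>t$, by (6) and (4). Hence $|X_t|\le|\{j\le k:a_j>t\}|$. Integration over $t>0$ gives $a_{k+1}\le P_{k+1}$. Since $a_0=P_0$, this proves (a).

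Part (b) holds because each of the $k+1$ terms in (5) is at most $a_k$.

For (c), inequality (4) gives $\ell_j+1\ge\min\{D(y_k,y_j),\ell_k\}$, and the minimum cannot be $\ell_k$. Substitution in (5) gives the last assertion. ∎

### 3.2 Speed limit under a quadratic Lyapunov function

**Theorem 1.** *For the plant $f_0+g$, almost surely, if the trajectory has property $(H_1)$, then $\log(1/|y_k|)\le c_0\phi^k$ for some finite $c_0$ and all $k$.*

*Proof.* Property $(H_1)$ gives a constant $c\ge0$ with $\ell_{k+1}\ge\ell_k-c$ for all $k$. Put $h=c+1$, and call $j$ a *strong record* if $\ell_j>\ell_i+h$ for all $i<j$.

At a strong record, Lemma 2(c) gives

$$
\ell_j-c\le\ell_{j+1}\le a_{j+1}\le S_j. \tag{7}
$$

Moreover, $\ell_{j+1}>\ell_i+1$ for all $i<j$. Lemma 2(c), together with (5) and (6), therefore gives

$$
\ell_{j+2}\le a_{j+2}\le S_j+D(y_{j+1},y_j)\le S_j+a_{j+1}\le2S_j. \tag{8}
$$

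At strong records define $\ell_j^*=\min\{\ell_j,S_j\}$ and $W_j=\phi S_j+\ell_j^*$. By (7), $\ell_j\le\ell_j^*+c$. Until the next strong record, the running maximum of $\ell_k$ grows by at most $h$ per step. So, before that record,

$$
\ell_{j+i}\le\ell_j^*+(i+1)h. \tag{9}
$$

Let $j'=j+n$ be the next strong record, if there is one, and abbreviate $S=S_j$ and $\ell=\ell_j^*$. By (9), $S_{j'}\le S+n\ell+hn^2$. We bound $\ell_{j'}^*$ by (7) if $n=1$, by (8) if $n=2$, and by $S_{j'}$ if $n\ge3$. This gives

$$
W_{j'}\le\phi^2hn^2+
\begin{cases}
\phi(S+\ell)+S,&n=1,\\
\phi(S+2\ell)+2S,&n=2,\\
\phi^2(S+n\ell),&n\ge3.
\end{cases}
$$

Each of the three expressions is at most $\phi^n(\phi S+\ell)$ for $0\le\ell\le S$. By linearity it suffices to check the endpoints.

- At $\ell=0$, use $\phi+1=\phi^2$, $\phi+2\le\phi^3$ and $\phi^2\le\phi^{n+1}$.
- At $\ell=S$, use $2\phi+1=\phi^3$, $3\phi+2=\phi^4$ and $n+1\le\phi^n$ for $n\ge3$.

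Since $n\le j'$, it follows that

$$
\phi^{-j'}W_{j'}\le\phi^{-j}W_j+\phi^2h\,(j')^2\phi^{-j'}.
$$

The last term is summable, so $W_j=O(\phi^j)$ along the strong records. Inequality (9) now gives $\ell_k=O(\phi^k)$ for all $k$. ∎

### 3.3 Speed limits under weaker stability requirements

By Lemma 2(a), $P_k$ at most doubles at each step. The next proof shows that most levels of accuracy must be reached twice, and counts the doublings that this costs.

**Theorem 2.** *There are absolute constants $C_0$ and $m_0$ such that the following hold almost surely for the plant $f_0+g$.*

*(i) For all large $K$,*
$$
\beta_K\le2^{K(1-1/\log K+C_0\theta(K))}.
$$

*(ii) If the trajectory has property $(H_\alpha)$ and $m=\log(2/\alpha)\ge m_0$, then for all large $K$,*
$$
\beta_K\le2^{K(1-1/\log m+C_0\theta(m))}.
$$

*Proof.* We treat both cases together, taking $m=K$ in case (i). Put

$$
\tau=\frac{\log\log m}{\log m},\qquad Q=m\log m+1,\qquad L=\log\min\{\ell_K,\ell_{K+1}\}.
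$$

Implied constants are absolute. All estimates hold when $m$ exceeds an absolute constant and $K$ exceeds a threshold depending on the trajectory and on $\alpha$. Since $\beta_K\le2^L$, it suffices to bound $L$, and we may assume that

$$
L\ge K-K/\log m. \tag{10}
$$

*Step 1: there are few records.* Define the loss at step $k$ by $\delta_k=1-\log(P_{k+1}/P_k)$. It is nonnegative by Lemma 2(a). With $\Delta=\sum_{k=0}^{K+1}\delta_k$, we have

$$
L\le\log P_{K+2}=K+2+\log B-\Delta. \tag{11}
$$

Thus $\Delta\le2K/\log m$ by (10). At a record $j$, Lemma 2 gives $P_{j+2}=P_j+a_j+a_{j+1}\le3P_j$. Hence $\delta_j+\delta_{j+1}\ge\log(4/3)>2/5$. The number $N$ of records in $[0,K]$ therefore satisfies

$$
N\le5\Delta\le10K/\log m. \tag{12}
$$

*Step 2: records jump over most levels.* For a record $j\le K$, let $J_j=\,]\log S_j,\log\ell_j[$, which is empty if $\ell_j\le S_j$. Let $j+n_j$ be the next record in $[0,K]$, or $K+1$ if there is none. Between records the running maximum of $\ell_k$ grows by at most one per step. Therefore

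$$
\max\{S_j,\ell_j\}\le S_{j+n_j}\le S_j+n_j\ell_j+n_j^2\le3n_j^2\max\{S_j,\ell_j\}.
$$

So $J_j$ covers $[\log S_j,\log S_{j+n_j}]$ except for a set of length at most $\log(3n_j^2)$. By concavity and (12),

$$
\sum_j\log(3n_j^2)\le N\log\frac{3(K+1)^2}{N^2}=O(K\tau).
$$

Since $S_0=B$ and $L\le\log S_{K+1}$, the intervals $J_j$ cover $]0,L[$ except for a set of measure $O(K\tau)$.

*Step 3: each covered level is crossed twice.* Say that step $k$ *crosses* $\lambda$ if $a_k\le2^\lambda<a_{k+1}$. Let $\lambda\in J_j$ with $\lambda<L$. Then $j\ne0$, because $\ell_0\le S_0$. Let $j^-$ be the preceding record. Lemma 2(c) gives

$$
a_{j^-+1}\le S_{j^-}<2^\lambda<\ell_j\le a_j,\qquad
a_{j+1}\le S_j<2^\lambda<\ell_{K+1}\le a_{K+1}.
$$

Hence $\lambda$ is crossed by a step $k$ with $j^-<k<j$, and by another with $j<k\le K$.

*Step 4: most crossings have limited size.* We claim that, after a further set of levels of measure $O(K\tau)$ is discarded, both of these steps satisfy

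$$
a_{k+1}\le Qa_k. \tag{13}
$$

In case (i) this follows from Lemma 2(b).

In case (ii), property $(H_\alpha)$ and $\ell_k\to\infty$ give an index $k_1$ such that

$$
\ell_i\le2^m\ell_k\quad\text{whenever }i\le k\text{ and }k\ge k_1. \tag{14}
$$

Take $K\ge\max\{a_0,\dots,a_{k_1}\}$ and discard the levels $\lambda<4m+\log K$. For the remaining levels put $z=2^{\lambda-4m}$, so that $z\ge K\ge B$. Every index $i$ with $a_i>2^\lambda$ exceeds $k_1$. Thus (14) applies at $j+1$ and at both crossing steps.

Define

$$
M(\lambda)=\sum_{i\le K:\ \ell_i\le2^{\lambda+m}}\min\{1,\ell_i2^{4m-\lambda}\}.
$$

Each index contributes at most $5m+2$ to the integral of $M$ over $\mathbb R$. By Markov's inequality, the levels with $M(\lambda)>m\log m$ have measure $O(K/\log m)$. Discard them too, so that $1+M(\lambda)\le Q\le2^m$.

Let $\Lambda=\max_{i<j}\ell_i$. Since $\Lambda\le S_j<2^\lambda$, every $i<j$ occurs in the sum $M(\lambda)$. Each such index satisfies $\ell_i\le\max\{\Lambda,z\}\min\{1,\ell_i/z\}$. Using (14) and Lemma 2(c), we get

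$$
2^{\lambda-m}<2^{-m}\ell_j\le\ell_{j+1}\le S_j\le(1+M(\lambda))\max\{\Lambda,z\}\le2^m\max\{\Lambda,z\}.
$$

It follows that $\Lambda>2^{2m}z$. There is no record between $j^-$ and $j$, so $\ell_{j^-}\ge\Lambda-K\ge\Lambda-z$.

Let $k$ be either crossing step. Since $k>j^-$, inequality (14) yields

$$
a_k\ge\ell_k\ge2^{-m}\ell_{j^-}\ge(2^m-2^{-m})z>z+1.
$$

Every $i<k$ occurs in $M(\lambda)$, because $\ell_i\le2^m\ell_k\le2^ma_k\le2^{\lambda+m}$. If $\ell_i\le z$, then Lemma 2(c) gives $D(y_k,y_i)-1\le\ell_i\le a_k\ell_i/z$. If $\ell_i>z$, we use $D(y_k,y_i)\le a_k$. Substitution in (5) gives $a_{k+1}\le(1+M(\lambda))a_k$, which proves (13).

*Step 5: the cost of the crossings.* Put $q_k=P_{k+1}/a_k$. By Lemma 2(a), $q_k\ge2$ and $q_k\ge a_{k+1}/a_k$. A step satisfying (13) therefore crosses a set of levels of measure at most $\log\min\{Q,q_k\}$. Steps 2–4 imply

$$
2L-O(K\tau)\le\sum_{k=0}^K\log\min\{Q,q_k\}. \tag{15}
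$$

The identity $P_k/P_{k+1}=1-1/q_k$ gives $\log q_k=-\log(1-2^{\delta_k-1})$. This is an increasing convex function of $\delta_k$. It equals $1$ at zero, and it equals $\log Q$ at $\delta^*=1+\log(1-1/Q)$. Hence

$$
\log\min\{Q,q_k\}\le1+\delta_k\frac{\log Q}{\delta^*},\qquad\text{where}\quad\frac{\log Q}{\delta^*}=(1+O(\tau))\log m.
$$

Inserting this in (15) and using (10), we find $\Delta\ge K(1-O(\tau))/\log m$. Now (11) gives $L\le K\big(1-1/\log m+O(\theta(m))\big)$, as required. ∎

**Remark 2.** Lemma 1 uses only that $y_{k+1}-g(y_k)$ is determined by $g(y_0),\dots,g(y_{k-1})$ and by randomness independent of $g$. Theorems 1 and 2 therefore also cover randomized controllers and independent measurement noise.

They extend in the same way to the systems of [1], of any order and with any number of outputs. Let $s_k^1$ be the first component of the sliding variable of [1], with $s_0^1\notin2\pi\mathbb Z$, and add $g(s_k^1)$ to the first component of the dynamics. Both theorems then hold for the sequence $s_k^1$. Since $\sigma_k>0$, any causal estimate of $\mathcal F_k$ is almost surely inexact at every step. So the finite-time learning hypothesis of [1, Theorem 2] fails for every observer. We claim sharpness only for (1).

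## 4 Model-free control at the speed limits

### 4.1 Estimation of the unknown dynamics by interpolation

For $w\in\mathbb R$ and $A>0$, let $I(w,A)=[w+2^{-A-1},\,w+2^{-A}]$. A *move* to this interval uses distinct past outputs $x_1,\dots,x_n$, called *nodes*, with $n\ge1$. It applies the input

$$
u_k=w+\tfrac34\,2^{-A}-\hat f(y_k), \tag{16}
$$

where $\hat f$ is the polynomial of degree less than $n$ that interpolates $f$ at the nodes. The move *succeeds* if $y_{k+1}\in I(w,A)$, or equivalently if $|f(y_k)-\hat f(y_k)|\le2^{-A-2}$. The controller can observe whether it has succeeded.

A *search* for an interval repeats moves to it until one succeeds. Each of these moves has a single node, the past output nearest to $y_k$, with ties broken by the earliest index. This is the nearest-neighbor estimate used in [6]. All our controllers begin with $u_0=0$, so that a node is available.

**Lemma 3.** *Let $f\in\mathcal A$.*

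*(a) Every search ends after finitely many steps.*

*(b) There is a number $T_f$ with the following property. Let $T\ge T_f$, and let $y_k$ and the nodes lie in $[0,1]$. Suppose that $|y_k-w|\le2^{-A}$ and $|x_i-w|\le2^{-A_i}$, where $A_i=\infty$ is allowed. Then a move to any interval $I(w',A')$ succeeds if*

$$
A'\le\sum_{i=1}^n\big(\min\{A,A_i\}-T\big). \tag{17}
$$

*Proof.* During a search the outputs remain bounded, because $f$ is bounded. In a bounded infinite sequence, the distance from a term to its nearest predecessor tends to zero. If a search did not end, uniform continuity on bounded sets would give $f(y_k)-\hat f(y_k)\to0$, which is a contradiction. This proves (a).

By analyticity there is $\Gamma\ge0$ such that $|f^{(n)}|/n!\le2^{\Gamma n}$ on $[0,1]$ for all $n\ge1$. Take $T_f=\Gamma+3$. The interpolation remainder formula gives

$$
|f(y_k)-\hat f(y_k)|\le\prod_{i=1}^n2^\Gamma|y_k-x_i|\le\prod_{i=1}^n2^{T-2-\min\{A,A_i\}}\le2^{-A'-2}.\qquad∎
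$$

### 4.2 A monotone controller of golden-ratio order

**Theorem 3.** *There is a controller such that, for every $f\in\mathcal A$ and every $y_0$, some $c>0$ satisfies*
$$
0<y_{k+1}\le y_k/2\quad\text{and}\quad\beta_k\ge c\,\phi^k\qquad\text{for all large }k.
$$

*Proof.* Start with $T=4$, and put $A_i=(\phi^i+2)T$. By five successive searches, obtain outputs $x_i\in I(0,A_i)$ for $i=0,\dots,4$. For $i\ge4$, move from the current output $x_i$ to $x_{i+1}\in I(0,A_{i+1})$, using the nodes $x_0,\dots,x_{i-1}$. If one of these later moves fails, double $T$ and start again.

Since $A_{i+1}-A_i>2$, the nodes are distinct and $0<x_{i+1}\le x_i/2$. For $i\ge4$,

$$
\sum_{j<i}(A_j-T)=(\phi^{i+1}-\phi+i)T\ge A_{i+1}.
$$

By Lemma 3(b), no restart occurs once $T\ge T_f$. Hence there is a last run, and $y_k=x_{k-k_0}$ for some $k_0$ and all large $k$. Both assertions follow. ∎

### 4.3 Faster control by probing

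The next controller deliberately leaves the set point in order to use and improve its model. This is probing in the sense of Feldbaum's dual control [14].

It operates in stages. A stage has a level $T\ge4$ and integer parameters $b,t\ge1$. Put

$$
r=2^b,\qquad p=bt,\qquad T'=2^pT=r^tT.
$$

The *entry condition* at level $T$ is that some past output $w$ lies in $I(0,5T)$ and the current output $x_0$ lies in $I(w,5T)$. Let $A_0=5T$, and let $A_i=(2^i+2)T$ for $i\ge1$. A stage consists of the following moves.

1. **Dwell.** For $i=0,\dots,p+2r-1$, move from $x_i$ to $x_{i+1}\in I(w,A_{i+1})$ with nodes $w,x_0,\dots,x_{i-1}$.
2. **Visit.** With the single node $w$, move to $w'\in I(0,5T')$.
3. **Return.** With the single node $w$, move to $I(w,4T)$.
4. **Recover.** With the $2r$ nodes $w,x_{p+2},\dots,x_{p+2r}$, move successively to $I(w,4r^iT)$ for $i=1,\dots,t$.
5. **Transfer.** With the same $2r$ nodes, move to $I(w',5T')$.

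**Lemma 4.** *If the entry condition holds and $T\ge T_f$, then every move of the stage succeeds. The stage lasts $p+2r+t+3$ steps, all its outputs lie in $[2^{-6T'},2^{-3T}]$, and it ends with the entry condition at level $T'$.*

*Proof.* The intervals $I(w,A_i)$ are disjoint and do not contain $w$, so the nodes are distinct. These intervals and all the other targets lie between $2^{-5T'-1}$ and $2^{-5T}+2^{-4T}$. This gives the stated range. It remains to check (17), always with center $w$.

While dwelling, the right side of (17) is $4T=A_1$ for $i=0$, and $6T=A_2$ for $i=1$. For $i\ge2$ it is

$$
\Big[(2^i+1)+4+\sum_{j=1}^{i-1}(2^j+1)\Big]T=(2^{i+1}+2+i)T\ge A_{i+1}.
$$

For the visit it is $(2^{p+2r}+1)T\ge5T'$. For the return it is $4T$, because $|w'-w|\le2^{-5T}$.

The remaining moves start from $I(w,A)$ with $4T\le A\le4T'$. Their $2r$ nodes all lie within $2^{-4T'}$ of $w$. The right side of (17) is therefore $2r(A-T)\ge rA$. This suffices for each recovery move. It also suffices for the transfer, since $4rT'\ge5T'$. Counting the moves gives the duration. ∎

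**Theorem 4.** *There are absolute constants $C_1$ and $m_1$ such that the following hold.*

*(i) There is a controller such that, for every $f\in\mathcal A$, every $y_0$ and all large $k$,*
$$
\beta_k\ge2^{k(1-1/\log k-C_1\theta(k))}.
$$

*(ii) If $m=\log(2/\alpha)\ge m_1$, there is a controller such that, for every $f\in\mathcal A$ and every $y_0$, the trajectory has property $(H_\alpha)$ and, for all large $k$,*
$$
\beta_k\ge2^{k(1-1/\log m-C_1\theta(m))}.
$$

*Proof.* Establish the first entry condition by two searches, and then run stages with $T$ replaced by $T'$ each time. If a move in a stage fails, abandon that stage and establish the entry condition at level $T'$ by two searches. The levels tend to infinity. By Lemmas 3 and 4, after a finite time the trajectory consists of consecutive successful stages. At any time $k$ in one of these stages, of level $T$, we have

$$
\beta_k\ge3T. \tag{18}
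$$

For a large number $\mu$, choose the stage parameters

$$
b=\lfloor\log\mu-2\log\log\mu\rfloor,\qquad t=\lfloor(\mu-2)/b\rfloor.
$$

Then $\mu/2\le p\le\mu-2$ and $r\le\mu/(\log\mu)^2$. The stage increases $\log T$ by $p$, and its duration is

$$
p\Big(1+\frac1b+\frac{2r+3}p\Big)=p\Big(1+\frac1{\log\mu}+O(\theta(\mu))\Big). \tag{19}
$$

For (ii), take $\mu=m$ in every stage. The rate follows from (18) and (19). If $j$ is large and belongs to a stage of level $T$, then for all $k\ge j$,

$$
|y_k|\le2^{-3T}=\big(2^{-6T'}\big)^{2^{-p-1}}\le|y_j|^{2^{-p-1}}\le|y_j|^\alpha,
$$

because $2^{-p-1}\ge2^{1-m}=\alpha$. This proves $(H_\alpha)$.

For (i), write $n=\log T$ and take $\mu=n/(\log n)^2$, starting from a sufficiently large absolute value of $n$. The duration (19) becomes $p\big(1+1/\log n+O(\theta(n))\big)$.

Let $k$ be a time in the stage of level $2^n$, with $n$ large, and consider the stages of levels $2^{n'}$ with $n'\le n$. Those with $n'<n/(\log n)^2$, together with the initial transient, take $O(n/(\log n)^2)$ steps. For the others, $1/\log n'=1/\log n+O(\theta(n))$ and $\theta(n')=O(\theta(n))$. Their values of $p$ sum to at most $n+n/(\log n)^2$. Thus

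$$
k\le n\big(1+1/\log n+O(\theta(n))\big).
$$

If $n\ge k$, the assertion follows from (18). Otherwise $k/2\le n<k$, so the last inequality gives $n\ge k\big(1-1/\log k-O(\theta(k))\big)$. Again (18) completes the proof. ∎

### 4.4 Optimal orders of convergence

The *guaranteed order* of a controller is the infimum of its orders over $f\in\mathcal A$ and $y_0\in\mathbb R$. Let $\omega(\alpha)$ be the supremum of the guaranteed orders of those controllers whose trajectories all have property $(H_\alpha)$.

**Corollary 1.** *Under Assumptions 1 and 2, $\omega(1)=\phi$, and $\omega(\alpha)<2$ for every $\alpha\in\,]0,1]$. As $\alpha\to0$,*

$$
\log\omega(\alpha)=1-\frac{1+o(1)}{\log\log(1/\alpha)}.
$$

*Without the requirement $(H_\alpha)$, the best guaranteed order is two, and it is attained. On the random plant of Section 3, every controller of guaranteed order two almost surely satisfies*

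$$
\liminf_{j\to\infty}\frac{\beta_j}{\log(1/|y_j|)}=0.
$$

*Proof.* Theorems 1 and 3 give $\omega(1)=\phi$. Theorems 2(ii) and 4(ii) give the asymptotic formula. Property $(H_\alpha)$ implies $(H_{\alpha'})$ for $\alpha'<\alpha$, and the bound in Theorem 2(ii) has order less than two when $\alpha'$ is small. Hence $\omega(\alpha)<2$ for every $\alpha$. Theorems 2(i) and 4(i) give the unrestricted order. Finally, if the displayed lower limit were positive, the trajectory would have property $(H_\alpha)$ for some $\alpha>0$. Its order would then be less than two. ∎

**Remark 3.** These controllers show that the limits are sharp; they are not proposed for implementation. For example, $b=3$ and $t=100$ give order $2^{300/419}\approx1.64>\phi$, but each stage then multiplies the number of accurate bits by $2^{300}$. The length and size of the initial transient depend on $f$ and $y_0$, and no robustness to noise is claimed.

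## 5 Conclusion

For noise-free scalar systems with known input gain and unknown bounded analytic dynamics, finite-time model-free regulation cannot be guaranteed, but doubly exponential regulation can. A decreasing quadratic Lyapunov function of the output limits the order to the golden ratio. Any Hölder bound on overshoot keeps it below two, and unrestricted probing attains two.

These rates can be read as settling times. With $n=\log\log(1/\varepsilon)$, the optimal time to reach and remain within error $\varepsilon$ is $n/\log\phi+O(1)\approx1.44\,n$ in the monotone case. Without the restriction it is $n+(1+o(1))\,n/\log n$. The same limits bind for higher-order and multi-output systems in the sense of Remark 2. Their exact orders remain open here, as does the case of an unknown influence matrix.

## References

[1] A. K. Sanyal, "Nonlinearly stable real-time learning and model-free control," arXiv:1907.10840, 2019.

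[2] A. K. Sanyal, "Data-driven discrete-time control with Hölder-continuous real-time learning," arXiv:2006.05288, 2020.

[3] M. Fliess and C. Join, "Model-free control," *International Journal of Control*, vol. 86, pp. 2228–2252, 2013.

[4] S. Teng, A. K. Sanyal, R. Vasudevan, A. Bloch, and M. Ghaffari, "Input influence matrix design for MIMO discrete-time ultra-local model," arXiv:2203.08729, 2022.

[5] S. Hanba, "Adaptive set-point regulation of discrete-time nonlinear systems," arXiv:1505.05967, 2015.

[6] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Transactions on Automatic Control*, vol. 45, pp. 2203–2217, 2000.

[7] L. Guo, "On critical stability of discrete-time adaptive nonlinear control," *IEEE Transactions on Automatic Control*, vol. 42, pp. 1488–1499, 1997.

[8] Z. Liu, "Fundamental limits of adaptive stabilization with an unknown growth exponent," arXiv:2609.02740, 2026.

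[9] M. Raginsky, "Divergence-based characterization of fundamental limitations of adaptive dynamical systems," arXiv:1010.2286, 2010.

[10] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," arXiv:2201.01680, 2022.

[11] R. Brent, S. Winograd, and P. Wolfe, "Optimal iterative processes for root-finding," *Numerische Mathematik*, vol. 20, pp. 327–341, 1973.

[12] J. F. Traub, *Iterative Methods for the Solution of Equations*. Prentice-Hall, 1964.

[13] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*. Academic Press, 1988.

[14] A. A. Feldbaum, "Dual control theory, I–IV," *Automation and Remote Control*, vols. 21–22, 1960–1961.
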